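# Infinite Limits of Transformer Training from a Single Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Chaudhry and Pehlevan used a path integral to describe SGD training of transformers as the key/query dimension, the number of heads or the depth tends to infinity. We prove these descriptions by elementary means. Both width limits come from one coupling lemma, applied to the rows or the columns of the array of neurons. Head collapse follows from symmetry, the need for $1/N$ attention scaling from a two-step example, and the depth limit from Grönwall's inequality. Layer norm and MLP blocks are included, no kernel needs to be invertible, and the proofs give rates. One clause of the depth result requires a correction.

## 1 Introduction

A transformer can be enlarged through its dimension per head $N$, its number of heads $\mathcal H$ or its depth $L$. Results 1–3 of [1] give a dynamical mean field theory (DMFT) for each direction. They are stated informally and derived from saddle points of two DMFT actions.

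We take a shorter route. We construct independent copies of the proposed single-site process from the network's own initial weights, and check that they nearly satisfy the training equations. The argument has four parts:

1. A coupling lemma places each hidden vector within Euclidean distance $n^{o(1)}$ of $n$ independent copies of its limit.
2. Taking a site to be one coordinate from every head gives the $N\to\infty$ limit. Taking it to be a whole head gives the $\mathcal H\to\infty$ limit.
3. An explicit training run shows that the backward pass diverges when $\alpha_{\mathcal A}<1$.
4. At infinite width the residual stream is linear and Gaussian, so the depth limit reduces to a causal integral equation.

### 1.1 Related Works

The equations proved here are due to [1], building on [2]. Hron et al. [3] treated infinitely many heads at initialization.

The standard rigorous tool is Gaussian conditioning [4], developed for neural networks in Tensor Programs [5]. Yao, Wu and Gao [6] apply that theory to single-head transformers without normalization. Conditioning on the true iterates requires control of Gram matrices whose rank may drop in the limit. We condition on the independent copies, for which limiting linear relations hold exactly.

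The closest method is the coupling of Reeves [7], who also conditions on the comparison process, in the spirit of propagation of chaos [8]. His error bounds assume Lipschitz maps and positive definite covariances. Here the backward pass through a finite head is cubic, and repeated tokens give singular kernels. We handle the growth with the stochastic domination notation of [9]. Recent quantitative limits and couplings for tensor programs appear in [10–12]. We claim no priority for the statement of Lemma 1, and use none of these results.

Zhu and Li [13] classify stable parameterizations of single-layer attention. Depth limits of residual networks are studied in [14–16].

## 2 Parameterization and Training Equations

### 2.1 Model Scalings

Let $d=N\mathcal H$, $\langle x,y\rangle=x\cdot y/d$ and $\|x\|^2=\langle x,x\rangle$. The Euclidean norm is $|x|$. Fix $\alpha_{\mathcal A},\alpha_L\in[\frac12,1]$ and positive constants $\beta_0,\gamma_0,\eta_0,\epsilon_0$, and put $\varepsilon=\beta_0L^{-\alpha_L}$.

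There are $2L$ blocks $j=0,\dots,2L-1$, alternating between multi-head self-attention (MHSA) and an MLP. We absorb the prefactors of [1] into the block matrices, which are then $d\times d$ with independent $\mathcal N(0,1/d)$ initial entries. The embedding $W^0$ and readout $w$ have standard Gaussian entries. For tokens $x_1,\dots,x_S\in\mathbb R^{d_0}$,

$$
h^0_s=\frac{W^0x_s}{\sqrt{d_0}},\qquad z_\mu=W_\mu\bar h,\qquad y=F(z),\qquad h^{j+1}=h^j+\varepsilon W_Oy,\qquad f=\frac1{\gamma_0S}\sum_s\langle w,h^{2L}_s\rangle .
$$

We omit the index $j$ on variables inside a block. Layer norm acts on each token by

$$
\bar h=\frac{h^j-\langle1,h^j\rangle1}{\varsigma},\qquad \varsigma^2=\|h^j-\langle1,h^j\rangle1\|^2+\epsilon_0 .
$$

Its Jacobian is $Jb=\varsigma^{-1}(b-\langle1,b\rangle1-\langle\bar h,b\rangle\bar h)$.

An MLP has one input matrix and $F=\phi$. In MHSA, $(z_K,z_Q,z_V)=(k,q,v)$, and each head computes

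$$
\mathcal A_{ss'}=N^{-\alpha_{\mathcal A}}k_s\cdot q_{s'},\qquad y=\sigma(\mathcal A)v .
$$

Call a function *tame* if it is smooth and it and each of its derivatives grow at most polynomially. We assume that $\phi$, $\sigma$ and the loss derivative $\ell'$ are tame, and that $\phi'$ is bounded. This covers GELU and softmax, causal or not, as used in [1].

### 2.2 Learning Rate Scalings

As in [1], the number of steps and the minibatches $\mathfrak B_t$ are fixed. An index $a=(t,x,s)$ specifies a time, an input from a finite set of training and test inputs, and a token position. Put $\Delta_a=-\ell'(f(x,t))/|\mathfrak B_t|$ for $x\in\mathfrak B_t$, and $\Delta_a=0$ otherwise. The backward variables are

$$
g^j=\gamma_0d\,\frac{\partial f}{\partial h^j},\qquad p=W_O^\top g^{j+1},\qquad e_\mu=\Big(\frac{\partial F}{\partial z_\mu}\Big)^{\!\top}p .
$$

Let $\kappa=\eta_0\gamma_0\beta_0L^{\alpha_L-1}$. Let $\Lambda_K=\Lambda_Q=N^{2\alpha_{\mathcal A}-2}$, and $\Lambda_\mu=1$ otherwise. With the SGD scaling of [1], step $t$ adds the following to $W_O$, $W_\mu$, $W^0$ and $w$, summing over the indices at time $t$:

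$$
\frac\kappa d\sum_a\Delta_ag^{j+1}_ay_a^\top,\qquad
\frac{\kappa\Lambda_\mu}d\sum_a\Delta_ae_{\mu a}\bar h_a^\top,\qquad
\frac{\eta_0\gamma_0}{\sqrt{d_0}}\sum_a\Delta_ag^0_ax_a^\top,\qquad
\frac{\eta_0\gamma_0}S\sum_a\Delta_ah^{2L}_a .
$$

Let $H,G,Y,E_\mu$ be the Gram matrices of $\bar h,g^{j+1},y,e_\mu$ under $\langle\cdot,\cdot\rangle$. Thus $Y$ is the kernel $V^\sigma$ of [1] in MHSA, and $\Phi$ in an MLP. Put $X_{ab}=x_a\cdot x_b/d_0$. For any kernel $K$, write $K^\Delta_{ab}=1_{t_b<t_a}K_{ab}\Delta_b$. Kernels act on the index $a$.

From now on, weights without a time argument are initial weights. Summing the updates gives the exact equations

$$
\begin{aligned}
z_\mu&=W_\mu\bar h+\kappa\Lambda_\mu H^\Delta e_\mu, & h^{j+1}&=h^j+\varepsilon\big(W_Oy+\kappa Y^\Delta g^{j+1}\big),\\
p&=W_O^\top g^{j+1}+\kappa G^\Delta y, & g^j&=g^{j+1}+\varepsilon J\sum_\mu\big(W_\mu^\top e_\mu+\kappa\Lambda_\mu E_\mu^\Delta\bar h\big).
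\end{aligned}\tag{1}
$$

With $h_{\rm in}$ the initial embedding and $\mathbf 1$ the all-ones kernel, the boundary conditions and output are

$$
h^0=h_{\rm in}+\eta_0\gamma_0X^\Delta g^0,\qquad
g^{2L}=\frac wS+\frac{\eta_0\gamma_0}{S^2}\mathbf 1^\Delta h^{2L},\qquad
f(x,t)=\frac1{\gamma_0}\sum_s\langle g_a^{2L},h_a^{2L}\rangle .\tag{2}
$$

## 3 Limits of the Learning Dynamics

### 3.1 Mean Field Theory by Coupling

A *program on $n$ sites* starts from finitely many vectors in $\mathbb R^n$, jointly with i.i.d. Gaussian rows, and finitely many independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. The matrices are independent of the vectors. It performs a fixed finite list of operations, each of one of three kinds:

- Average the entries of a vector.
- Apply a tame function, site by site, to earlier vectors and earlier averages.
- Multiply an earlier vector by a matrix $W$ or its transpose.

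Its *single-site process* replaces vectors by random variables and averages by expectations. Products are replaced by

$$
Wx\ \mapsto\ u_x+\sum_y\mathbb E\Big[\frac{\partial x}{\partial r_y}\Big]y,\qquad
W^\top y\ \mapsto\ r_y+\sum_x\mathbb E\Big[\frac{\partial y}{\partial u_x}\Big]x.\tag{3}
$$

The sums run over earlier inputs of $W^\top$ and $W$, respectively. The *sources* $u,r$ are centered Gaussian families with $\mathbb Eu_xu_{x'}=\mathbb Exx'$ and $\mathbb Er_yr_{y'}=\mathbb Eyy'$. Distinct families are independent of each other and of the initial variables.

Derivatives treat each source as a separate argument and hold expectations fixed. The recursion is explicit, and every variable is a tame function of finitely many Gaussians.

Write $Z\prec b_n$ if, for all $\delta,k>0$, we have $\mathbb P(|Z|>n^\delta b_n)\le n^{-k}$ for large $n$.

**Lemma 1 (Coupling).** *A program can be coupled with $n$ independent copies of its single-site process so that every vector $x$ and the vector $\hat x$ of its copies satisfy $|x-\hat x|\prec1$. Every average differs from its single-site value by $\prec n^{-1/2}$. Any fixed set of sites converges in law to independent copies of the process.*

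The proof is in Appendix A.

For the transformer we group the $d=nm$ coordinates into $n$ sites of size $m$. Single-site variables then lie in $\mathbb R^m$. We set $\langle x,y\rangle=m^{-1}\mathbb E\,x\cdot y$ and $\langle\partial x/\partial r\rangle=m^{-1}\mathbb E\operatorname{tr}(\partial x/\partial r)$. The **DMFT equations** are (1)–(2) with these substitutions:

| Product | Replacement | Source covariance | Response |
|---|---|---|---|
| $W_\mu\bar h$ | $u_\mu+Ae_\mu$ | $H$ | $A=\langle\partial\bar h/\partial r_\mu\rangle$ |
| $W_Oy$ | $u_O+Rg^{j+1}$ | $Y$ | $R=\langle\partial y/\partial r_O\rangle$ |
| $W_O^\top g^{j+1}$ | $r_O+By$ | $G$ | $B=\langle\partial g^{j+1}/\partial u_O\rangle$ |
| $W_\mu^\top e_\mu$ | $r_\mu+R_\mu\bar h$ | $E_\mu$ | $R_\mu=\langle\partial e_\mu/\partial u_\mu\rangle$ |

Each source has $m$ independent components. The matrix $A$ does not depend on $\mu$, because the $r_\mu$ enter only through their sum. The residual update becomes

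$$
h^{j+1}=h^j+\varepsilon u_O+L^{-1}Cg^{j+1},\qquad C=L\varepsilon(R+\kappa Y^\Delta).\tag{4}
$$

### 3.2 Growing the Dimension per Head

**Result 1 (Infinite $N$).** *Fix $\mathcal H$ and $L$, and let $N\to\infty$.*

*(i) Let $\alpha_{\mathcal A}=1$. The outputs, the residual kernels, and the key, query, value and attention kernels of each head have deterministic limits, with errors $\prec N^{-1/2}$. These limits are the same for all heads. Any fixed set of neurons converges in law to independent copies of one scalar process. This process solves the DMFT equations with $m=1$ and with inner products within a head replaced by expectations. In particular, (4) holds, $\mathcal A_{ss'}=\mathbb Ek_sq_{s'}$, and*

$$
k=u_K+C^kq,\qquad q=u_Q+C^qk
$$

*for deterministic causal kernels $C^k,C^q$.*

*(ii) Let $\alpha_{\mathcal A}<1$ and let $\sigma$ be softmax. There is a two-step training run whose backward pass diverges, however $\Lambda_K$ and $\Lambda_Q$ are rescaled. Precisely, for some block $j$ and index $a$, and every $\delta>0$, there is $c>0$ with*

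$$
\liminf_{N\to\infty}\mathbb P\big(\|g_a^j\|\ge cN^{1-\alpha_{\mathcal A}}\big)\ge1-\delta .
$$

Thus only $\alpha_{\mathcal A}=1$ is stable for all training runs, and in that case the heads collapse. Part (i) is proved in Appendix B and part (ii) in Appendix C.

### 3.3 Growing the Number of Heads

**Result 2 (Infinite $\mathcal H$).** *Fix any $N,L,\alpha_{\mathcal A},\alpha_L$, and let $\mathcal H\to\infty$. The outputs and all head-averaged kernels converge, with errors $\prec\mathcal H^{-1/2}$, to their values in the DMFT equations with $m=N$. The histories of $(k,q,v,\mathcal A)$ in any fixed set of heads converge in law to independent copies of the single-head process. Any fixed set of residual neurons converges in law to independent copies of a scalar centered Gaussian process obeying (4).*

The attention matrix of a head remains random in this limit. The proof is in Appendix B.

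### 3.4 Growing the Depth

Put $\lambda=L^{\alpha_L-1}$ and $\nu=L^{1-2\alpha_L}$. Their limits are $\lambda_\infty=1_{\alpha_L=1}$ and $\nu_\infty=1_{\alpha_L=1/2}$.

**Result 3 (Infinite $L$).** *Let $\mathcal H\to\infty$ and then $L\to\infty$. In layer time $\tau=j/2L$, the residual process converges in finite-dimensional distributions to the solution of*

$$
\begin{aligned}
h(\tau)&=h(0)+\beta_0\sqrt{\nu_\infty}\int_0^\tau du+\int_0^\tau C(\tau')g(\tau')\,d\tau',\\
g(\tau)&=g(1)+\beta_0\sqrt{\nu_\infty}\int_\tau^1dr+\int_\tau^1D(\tau')h(\tau')\,d\tau',
\end{aligned}\tag{5}
$$

*with boundary conditions (2). Here $u,r$ are independent centered Gaussian processes with independent increments, and $du$ has covariance $(\Phi+V^\sigma)\,d\tau$. The coefficients are the unique bounded solution of equation (9) below. Moreover:*

- *Outputs and residual kernels converge uniformly, with error $O(L^{-1}+|\lambda-\lambda_\infty|+|\nu-\nu_\infty|)$.*
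- *The Frobenius norm of the change of each block matrix, divided by $\lambda$, has a finite limit. Hence block weights freeze unless $\alpha_L=1$.*
- *The residual-stream responses $A,B$ drop out unless $\alpha_L=\frac12$.*

The proof is in Appendix D.

The corresponding statement in [1] says that *all* responses are suppressed when $\alpha_L>\frac12$. This holds for $A$ and $B$, the responses estimated in its appendix. It fails for $R$, which is small but enters $C$ as $R/\lambda$. Appendix D.5 gives an example in which $R$ doubles the drift contributed by attention.

## 4 Discussion

The two width limits differ only in how neurons are grouped into sites. One conditioning step handles every matrix, and one symmetry replaces the induction over response functions used in [1] for head collapse. The only outside inputs are textbook Gaussian facts, moment bounds for independent sums and Grönwall's inequality.

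**Limitations and Future Directions.** As in the derivations of [1], training time is fixed, the optimizer is SGD, and width is taken to infinity before depth. Our smoothness assumption excludes ReLU. Joint limits would need a version of Lemma 1 that is uniform in the length of the program.

## References

[1] B. Bordelon, H. Chaudhry, C. Pehlevan. Infinite limits of multi-head transformer dynamics. arXiv:2405.15712.

[2] B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS 2022.

[3] J. Hron, Y. Bahri, J. Sohl-Dickstein, R. Novak. Infinite attention: NNGP and NTK for deep attention networks. ICML 2020.

[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

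[5] G. Yang. Tensor Programs III. arXiv:2009.10685. G. Yang, E. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.

[6] Z. Yao, R. Wu, T. Gao. Beyond stability: attention-to-MLP interaction in infinite-depth transformers. arXiv:2612.26055.

[7] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

[8] A.-S. Sznitman. Topics in propagation of chaos. Lecture Notes in Math. 1464, 1991.

[9] L. Erdős, A. Knowles, H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. Ann. Henri Poincaré, 2013.

[10] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.

[11] Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.

[12] Maximal-update limits of neural networks: operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452.

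[13] T. Zhu, J. Li. μAP: feature learning with standard attention in the infinite-width limit. arXiv:2612.50218.

[14] B. Bordelon, L. Noci, M. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks. ICLR 2024.

[15] G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI. ICLR 2024.

[16] L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes, arXiv:2603.18168; Infinite ResNets are Gaussian mean ODEs, arXiv:2610.41514.

## Appendix A. Proof of the Coupling Lemma

We use four standard facts.

- For $n$ i.i.d. variables with all moments finite, the maximum absolute value is $\prec1$, and the average differs from the mean by $\prec n^{-1/2}$.
- A square Gaussian matrix normalized as above has operator norm at most $3$, except with exponentially small probability.
- The projection of a standard Gaussian vector onto an independent subspace of bounded dimension has norm $\prec1$.
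- For centered Gaussian $r$, possibly singular, and tame $\psi$, we have $\mathbb E[r_k\psi(r)]=\sum_l\mathbb E[r_kr_l]\,\mathbb E[\partial_l\psi(r)]$.

### A.1 Building the Copies

For each matrix $W$, let $P$ and $Q$ be the orthogonal projections onto the spans of the hatted inputs of $W$ and $W^\top$ used so far. We maintain a $\sigma$-field $\mathcal F$ with three properties.

**(a)** The hatted vectors and sources are $\mathcal F$-measurable, and their rows are i.i.d. copies of the single-site process so far.

**(b)** $WP$ and $QW$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrices $Q^\perp WP^\perp$ are independent, each distributed as $Q^\perp W'P^\perp$ for a fresh copy $W'$.

**(c)** For each product so far, $W\hat x$ is within $\prec1$ of the hatted right side of (3), and likewise for transposes.

Initially the hatted vectors are the initial vectors. For a sitewise operation, apply its single-site formula to the hats. It remains to treat a new product $Wx$, since transposes are symmetric.

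Let $\mathcal Tx$ be the sum in (3). By integration by parts, it is the unique element of the span of the earlier inputs $y$ of $W^\top$ such that

$$
\mathbb E[y\,\mathcal Tx]=\mathbb E[r_yx]\quad\text{for all these }y.\tag{6}
$$

Thus $\mathcal Tx$, like $u_x$, depends linearly on $x$ as an element of $L^2$. For earlier inputs of $W$ it agrees with the sum used earlier, since these inputs do not depend on later sources.

Subtract from $x$ its $L^2$ projection onto the earlier inputs of $W$. The coefficients are deterministic, and (c) already handles the subtracted part. We may therefore assume that **$x$ is orthogonal in $L^2$ to all earlier inputs of $W$.** If $x=0$ almost surely, then $\hat x=0$ and there is nothing to do.

Choose $L^2$-orthonormal bases for the spans of the earlier inputs of $W$ and of $W^\top$. By (a), their hats span the ranges of $P$ and $Q$. Their Gram matrices, divided by $n$, are $I+O_\prec(n^{-1/2})$. The orthogonality of $x$ now gives

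$$
|P\hat x|\prec1,\qquad n^{-1/2}|P^\perp\hat x|=(\mathbb Ex^2)^{1/2}+O_\prec(n^{-1/2}).
$$

*The new part of $W\hat x$.* By (b),

$$
Q^\perp WP^\perp\hat x=n^{-1/2}|P^\perp\hat x|\,Q^\perp\xi
$$

for a standard Gaussian vector $\xi$ independent of $\mathcal F$. Any components of $\xi$ not determined by this identity are filled in with auxiliary Gaussians. Set $\hat u_x=(\mathbb Ex^2)^{1/2}\xi$ and add $\xi$ to $\mathcal F$.

Property (a) persists because $u_x$ is independent of all earlier sources. Property (b) persists because the restrictions of a Gaussian matrix to orthogonal subspaces are independent. Since $|WP\hat x|\prec1$ and $|Q\xi|\prec1$,

$$
|Q^\perp W\hat x-\hat u_x|\prec1 .
$$

*The revealed part of $W\hat x$.* Let $y$ be a basis element for the inputs of $W^\top$. By (c), $W^\top\hat y$ is within $\prec1$ of $\hat r_y$ plus a fixed combination of earlier hatted inputs of $W$. Those inputs are orthogonal to $x$ in $L^2$. So, up to errors $\prec n^{-1/2}$,

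$$
\frac{\hat y\cdot W\hat x}n=\frac{(W^\top\hat y)\cdot\hat x}n\approx\mathbb E[r_yx]\overset{(6)}=\mathbb E[y\,\mathcal Tx]\approx\frac{\hat y\cdot\widehat{\mathcal Tx}}n .
$$

As $\widehat{\mathcal Tx}$ lies in the range of $Q$, we get $|QW\hat x-\widehat{\mathcal Tx}|\prec1$. Adding the two parts proves (c).

### A.2 Comparing with the Program

We prove $|x-\hat x|\prec1$ by induction over the operations.

- For an average, the error is at most $n^{-1/2}|x-\hat x|$ plus the sampling error, hence $\prec n^{-1/2}$.
- For a product, use (c) and the operator norm bound.
- For a sitewise map, all hatted entries are $\prec1$ uniformly over sites. By induction, so are the true entries. The map therefore has Lipschitz constant $\prec1$ on the relevant region. The vector arguments contribute error $\prec1$, and the scalar arguments contribute $\prec\sqrt n\cdot n^{-1/2}$.

Finally, the law of the program is invariant under permutations of sites. A fixed set of sites therefore has the same law as distinct sites chosen at random. At random sites the coupling error tends to zero in probability, and the hatted rows are independent copies. ∎

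## Appendix B. The Two Width Limits

### B.1 Sites of Size $m$

Write a $d\times d$ matrix as $m^{-1/2}(W^{\alpha\beta})_{\alpha,\beta\le m}$, with independent normalized $n\times n$ blocks. Apply (3) to each block, and set

$$
u_{x,\alpha}=m^{-1/2}\sum_\beta u^{\alpha\beta}_{x_\beta},\qquad r_{y,\beta}=m^{-1/2}\sum_\alpha r^{\alpha\beta}_{y_\alpha}.
$$

These sources have independent components, with covariances $\langle x,x'\rangle$ and $\langle y,y'\rangle$. The chain rule gives $\partial/\partial r^{\alpha\beta}_{y_\alpha}=m^{-1/2}\partial/\partial r_{y,\beta}$. Hence $Wx$ is replaced by $u_x+\sum_y\langle\partial x/\partial r_y\rangle y$, which is the rule in the table.

Layer norm and $\Delta$ use only tame functions of averages, since $(v+\epsilon_0)^{-1/2}$ extends from $v\ge0$ to a tame function. So (1)–(2) is a program as soon as attention can be written with the allowed operations. In each head its backward pass is

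$$
M_{ss'}=\frac{p_s\cdot v_{s'}}N,\qquad
\Xi=N^{1-\alpha_{\mathcal A}}D\sigma(\mathcal A)^\top[M],\qquad
e_K=\Xi q,\quad e_Q=\Xi^\top k,\quad e_V=\sigma^\top p .
$$

### B.2 Proof of Result 2

Take $n=\mathcal H$ and $m=N$, with one head per site. Attention and its backward pass are tame sitewise maps, so Lemma 1 gives the convergence, the rate and the independence of heads.

By induction, the residual variables are linear combinations of $h_{\rm in},w,u_O,r_\mu$ with deterministic scalar coefficients. Indeed, the means subtracted by layer norm vanish, and its other coefficients are expectations. The $m$ components are therefore independent copies of a centered Gaussian process. ∎

### B.3 Proof of Result 1(i)

Take $n=N$ and $m=\mathcal H$, with site $i$ holding coordinate $i$ of every head. When $\alpha_{\mathcal A}=1$, the matrices $\mathcal A,M$ and all head kernels are averages over sites. The matrices $\sigma,\Xi$ are tame functions of them. Lemma 1 gives deterministic limits and the rate.

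Permuting the heads of a block preserves the initial law and commutes with SGD. The kernels of any two heads thus have the same law, and so have the same deterministic limit.

The $m$ components of the single-site process now obey identical scalar equations, driven by independent and identically distributed sources. They are therefore independent copies of the solution with $m=1$. The key and query equations follow with

$$
C^k=(A+\kappa H^\Delta)\Xi,\qquad C^q=(A+\kappa H^\Delta)\Xi^\top,
$$

where $\Xi$ is block diagonal in $(t,x)$. ∎

## Appendix C. Divergence for $\alpha_{\mathcal A}<1$

Use the square loss $\frac12(f-y_*)^2$, sequences of length two, and a token $x$ with $|x|^2=d_0$. Train first on $(x,x)$ and then on $(\rho x,-\rho x)$. The constants $y_*$ and $\rho$ are chosen below. Let $j=2L-2$ be the last attention block.

**The first step does not involve keys or queries.** On $(x,x)$, attention returns $v$ whatever $W_K,W_Q$ are. The step is that of a one-token network. It leaves all key and query matrices unchanged and independent of the other updated weights. Lemma 1 applies to this network with $n=d$. In particular $f\to0$, so $\Delta\to y_*$.

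Consider

$$
\omega=\big\langle w(1),\,W_O(1)W_V(1)h^0(1)\big\rangle,\qquad h^0(1)=W^0(1)x/\sqrt{d_0},
$$

with the matrices of block $j$. Each of its four factors is affine in $\Delta$. So $\omega$ is a polynomial in $\Delta$, whose coefficients converge by Lemma 1. In terms of the initial one-token network, the linear coefficient is

$$
\eta_0\gamma_0\big[\langle h^{2L},W_OW_Vh^0\rangle+\langle W_V^\top W_O^\top w,g^0\rangle\big]
+\kappa\big[\langle w,g^{j+1}\rangle\langle v,W_Vh^0\rangle+\langle W_O^\top w,p\rangle\langle\bar h,h^0\rangle\big].
$$

To find its limit, perform all forward products first, so that they have no response terms. Backward variables are linear in the centered variables $w,r$, which are independent of the forward variables. Their responses and their inner products with forward variables therefore vanish too.

Thus $h^i$ is $h^0$ plus the sources $\varepsilon u_O$ of the blocks below it. Likewise $g^i$ is $w$ plus the sources $\varepsilon r_\mu/\varsigma$ of the blocks above it. With $\varsigma$ the limiting scale in block $j$, the covariance rule gives

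$$
\langle\bar h,h^0\rangle=\langle v,W_Vh^0\rangle=1/\varsigma,\qquad \langle w,g^{j+1}\rangle=\langle W_O^\top w,p\rangle=1 .
$$

It then gives $\varepsilon/\varsigma$ for each term in the first bracket. The linear coefficient tends to $2(\eta_0\gamma_0\varepsilon+\kappa)/\varsigma>0$, so we can fix $y_*$ for which $\omega$ has a nonzero limit. Also $\langle1,h^0(1)\rangle\to0$, and $\|h^0(1)\|$ has a limit that is at least $1$.

**At the second step, some head distinguishes the tokens.** With probability tending to one, $\|w(1)\|$ and the operator norms of the updated block matrices are bounded by a constant. Since $\|\bar h\|\le1$ and softmax takes convex combinations, all block outputs are bounded independently of $\rho$ and of the attention logits. Hence the two tokens have residual vectors $\pm\rho h^0(1)+O(1)$, and layer norm scales of order $\rho$.

Only one MLP lies above block $j$, and its Jacobian is $O(1/\rho)$. In the norm $\|\cdot\|$,

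$$
\bar h_1-\bar h_2=\frac{2h^0(1)}{\|h^0(1)\|}+O(1/\rho)+o(1),\qquad g^{j+1}_2=\frac{w(1)}2+O(1/\rho).
$$

The average of $M_{21}-M_{22}$ over heads is therefore

$$
\big\langle g_2^{j+1},W_O(1)W_V(1)(\bar h_1-\bar h_2)\big\rangle=\frac{\omega}{\|h^0(1)\|}+O(1/\rho)+o(1).
$$

Fix $\rho$ large. With probability tending to one, $\|\bar h_1-\bar h_2\|\ge1$, and $|M_{21}-M_{22}|$ exceeds a positive constant in some head.

**The key gradient is large.** In each head,

$$
e_{K,2}=N^{1-\alpha_{\mathcal A}}\sigma_{21}\sigma_{22}(M_{21}-M_{22})(q_1-q_2).
$$

The matrices $W_K,W_Q$ of block $j$ are independent of its input. Hence $\mathbb E\mathcal A_{ss'}^2\le N^{1-2\alpha_{\mathcal A}}\le1$, and $|q_1-q_2|^2\ge N/2$ in every head with probability tending to one. So $N^{\alpha_{\mathcal A}-1}\|e_{K,2}\|$ is bounded away from zero in probability.

**Nothing cancels it.** Condition on the two keys of block $j$ and on all weights except its $W_K$. This determines $e_{K,2}$ and every term of $g_2^j$ except $\varepsilon JW_K^\top e_{K,2}$.

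Let $\Pi$ be the projection orthogonal to $1,\bar h_1,\bar h_2$. Then $\Pi J=\Pi/\varsigma_2$, and $\Pi W_K^\top e_{K,2}$ is conditionally centered Gaussian with covariance $\|e_{K,2}\|^2\Pi$. Projecting also off the sum of the known terms gives

$$
\|g_2^j\|^2\ge\varepsilon^2\varsigma_2^{-2}\|e_{K,2}\|^2\,\chi^2_{d-4}/d
$$

for a chi-square variable with $d-4$ degrees of freedom. Since $\varsigma_2=O(\rho)$, Result 1(ii) follows. ∎

## Appendix D. The Depth Limit

We work with the equations of Result 2. Constants in $\lesssim$ do not depend on $L$ or $j$. Note that $\varepsilon=\beta_0\lambda\nu$, $L\varepsilon=\beta_0/\lambda$ and $\varepsilon^2=\beta_0^2\nu/L$.

### D.1 A Single Block

Now $\bar h=\varsigma^{-1}h^j$, with $\varsigma$ a deterministic diagonal matrix. Put

$$
u^j=u_O,\qquad r^j=\varsigma^{-1}\sum_\mu r_\mu,\qquad E=\sum_\mu E_\mu,\qquad T=\sum_\mu(R_\mu+\kappa\Lambda_\mu E_\mu^\Delta).
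$$

Integration by parts gives $\langle\bar h_a,\sum_\mu r_{\mu a}\rangle=(AE)_{aa}$. Inserting the formula for $J$, one residual component obeys

$$
h^{j+1}=h^j+\varepsilon u^j+L^{-1}C^jg^{j+1},\qquad g^j=g^{j+1}+\varepsilon r^j+L^{-1}D^jh^j,\tag{7}
$$

where

$$
C^j=\frac{\beta_0}\lambda(R+\kappa Y^\Delta),\qquad D^j=\frac{\beta_0}\lambda\,\varsigma^{-1}\big[T-\operatorname{diag}(AE+TH)\big]\varsigma^{-1}.
$$

Let $\Sigma=\operatorname{Cov}r^j=\varsigma^{-1}E\varsigma^{-1}$, and call $c^j=(Y,\Sigma,C^j,D^j)$ the *coefficients* of the block. Its *state* is

$$
\theta^j=(\operatorname{Cov}h^j,\ \operatorname{Cov}g^{j+1},\ \mathsf a^j,\ \mathsf b^j),\qquad
\mathsf a^j=\frac1\varepsilon\frac{\partial h^j}{\partial r^j},\qquad \mathsf b^j=\frac1\varepsilon\frac{\partial g^{j+1}}{\partial u^j}.
$$

Thus $A=\varepsilon\varsigma^{-1}\mathsf a^j\varsigma^{-1}$ and $B=\varepsilon\mathsf b^j$. Inside the block, $y=F(z)$, $e=DF(z)^\top p$, and

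$$
\begin{aligned}
z_\mu&=u_\mu+\lambda P_\mu e_\mu,& P_\mu&=\beta_0\big(\nu\varsigma^{-1}\mathsf a^j\varsigma^{-1}+\eta_0\gamma_0\Lambda_\mu H^\Delta\big),\\
p&=r_O+\lambda P'y,& P'&=\beta_0\big(\nu\mathsf b^j+\eta_0\gamma_0G^\Delta\big).
\end{aligned}\tag{8}
$$

These equations determine $c^j=\Psi_{\rm type}(\theta^j,\Delta,\lambda,\nu)$, where the type is MHSA or MLP.

**These maps are Lipschitz on bounded sets, up to and including $\lambda=0$.** The causal recursion (8) makes each block variable a tame function of the sources and of $\lambda,P_\mu,P'$.

At $\lambda=0$, $y$ does not depend on $r_O$, and $e$ is linear in the independent centered variable $r_O$. So $R=R_\mu=0$ there. By the fundamental theorem of calculus in $\lambda$, both $R/\lambda$ and $R_\mu/\lambda$ are expectations of tame functions.

Such expectations are locally Lipschitz in the parameters. They are also locally Lipschitz in the covariance, even where it is singular. Indeed, for independent centered Gaussians $Z,Z'$ with covariances $K,K'$, integration by parts gives

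$$
\frac d{ds}\mathbb E\psi(Z_s)=\frac12\sum_{k,l}(K-K')_{kl}\,\mathbb E\,\partial_k\partial_l\psi(Z_s),\qquad Z_s=\sqrt s\,Z+\sqrt{1-s}\,Z'.
$$

### D.2 Causality and the Limiting Equation

Order the *passes* as forward at time $0$, backward at time $0$, forward at time $1$, and so on. Entries of $Y,C,\operatorname{Cov}h,\mathsf a$ belong to forward passes. Entries of $\Sigma,D,\operatorname{Cov}g,\mathsf b$ belong to backward passes. In both cases the time of entry $(a,b)$ is $\max(t_a,t_b)$.

The entry $C_{ab}$ vanishes unless $t_b<t_a$, and $D_{ab}$ vanishes unless $t_b\le t_a$. So the drifts in (7) and the learned boundary terms in (2) involve only variables from earlier passes. Repeated substitution therefore terminates.

This expresses every residual covariance, every output and every residual response divided by $\varepsilon$ as a finite combination of iterated sums over blocks. The summands are products of entries of $c$, and each summation carries weight $1/L$. The prefactors are polynomials in $\Delta$ and $\nu$.

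The same substitution solves (5) for any $\nu$ and any bounded causal coefficients $c(\tau)$, with $du,dr$ having covariances $Y\,d\tau,\Sigma\,d\tau$. It gives the same expressions with integrals in place of sums.

Let $\Theta[c](\tau)$ be the resulting state, which also depends on $\Delta$ and $\nu$. Here $\mathsf a(\tau)$ is the response of $h(\tau)$ to adding the step $1_{\tau'\le\tau}$ to the equation for $g(\tau')$. Similarly, $\mathsf b(\tau)$ is the response of $g(\tau)$ to adding $1_{\tau'\ge\tau}$ to the equation for $h(\tau')$. The limiting equation is

$$
c(\tau)=\Psi\big(\Theta[c](\tau),\Delta,\lambda_\infty,\nu_\infty\big),\qquad \Psi=\Psi_{\rm MHSA}+\Psi_{\rm MLP},\tag{9}
$$

with $\Delta$ computed from the outputs in (2).

Two consequences of causality will be used:

- An entry of $\Psi$ depends only on the state in its own and earlier passes, and on $\Delta$ at earlier times.
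- An entry of $\Theta[c](\tau)$ depends on no coefficients from later passes. Those of its own pass enter only through integrals over $[0,\tau]$ for a forward pass, or $[\tau,1]$ for a backward pass.

### D.3 Uniform Bounds

We show by induction over passes that coefficients and states are bounded for large $L$. Assume this for earlier passes. By D.2, their residual variances, normalized responses and outputs are bounded. By (8), their block variables and source derivatives have bounded moments of every order. A subscript $t$ selects the rows at the current time.

**Forward pass.** Summing (7) and differentiating gives

$$
|\mathsf a_t^j|\lesssim1+L^{-1}\sum_{i<j}|C_t^i| .
$$

Layer norm gives $|H_{ab}|\le1$ and $\varsigma\ge\sqrt{\epsilon_0}$, so $|P_{\mu,t}|\lesssim1+\nu|\mathsf a_t^j|$.

As long as $\varepsilon|\mathsf a_t^j|\le1$, the row $\lambda P_{\mu,t}$ is bounded. Then $z_t$ has bounded moments and $Y_t$ is bounded. Differentiating (8) in $r_O$ gives $|R_t|\lesssim\lambda\max_\mu|P_{\mu,t}|$. Hence $|C_t^j|\lesssim1+|\mathsf a_t^j|$.

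Grönwall's inequality bounds $\mathsf a_t^j$ by a constant, up to and including the first block where $\varepsilon|\mathsf a_t^j|>1$. For large $L$ there is therefore no such block. Thus $Y_t$ and $C_t$ are bounded, and so are the state and outputs of this pass.

**Backward pass.** Put $n_j^2=\mathbb E|g_t^{j+1}|^2+|\mathsf b_t^j|^2$. Then $|P'_t|\lesssim n_j$, and

$$
e_t=DF(z_t)^\top(r_{O,t}+\lambda P'_ty),
$$

where $z_t$ and $y$ belong to earlier passes. So $e_t$ has $L^2$ norm $\lesssim n_j$.

Differentiate this formula in a source $u_\mu$. The term containing $P'_t$ has expectation $O(\lambda n_j)$. In the other term, the derivative of $DF(z_t)$ differs by $O(\lambda)$ in $L^2$ from its value at $\lambda=0$. That value is independent of the centered variable $r_{O,t}$. Hence $|R_{\mu,t}|\lesssim\lambda n_j$.

The entries of $E_\mu$ pairing time $t$ with earlier times are $O(n_j)$, and $\kappa$ and $A_t$ are $O(\lambda)$. Consequently $|D_t^j|\lesssim n_j$ and $\mathbb E|r_t^j|^2\lesssim n_j^2$. Summing (7) from the top, and using independence of the sources and $\varepsilon^2\lesssim1/L$, we obtain

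$$
n_j^2\lesssim1+L^{-1}\sum_{i>j}n_i^2 .
$$

Grönwall's inequality completes the induction.

### D.4 Convergence

Set $c_L(\tau)=c^{2\ell}+c^{2\ell+1}$ for $\tau\in[\ell/L,(\ell+1)/L)$. The iterated sums of D.2 agree with the corresponding integrals of $c_L$, except on terms where two depth indices, including the external ones, lie in the same layer. These terms have total weight $O(1/L)$. By D.1 and D.3,

$$
c_L(\tau)=\Psi\big(\Theta[c_L](\tau),\Delta_L,\lambda,\nu\big)+O(1/L)
$$

uniformly in $\tau$. The outputs also match their integral formulas up to $O(1/L)$.

Compare depths $L$ and $L'$, and put $\delta=L^{-1}+L'^{-1}+|\lambda-\lambda'|+|\nu-\nu'|$. Suppose the coefficients of earlier passes, and $\Delta$ at earlier times, differ by $O(\delta)$. Let $\mathcal E(\tau)$ be the difference of the coefficients in the current pass. Causality and the Lipschitz bound give

$$
\mathcal E(\tau)\lesssim\delta+\int_0^\tau\mathcal E\quad\text{(forward)},\qquad
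\mathcal E(\tau)\lesssim\delta+\int_\tau^1\mathcal E\quad\text{(backward)}.
$$

So $\mathcal E\lesssim\delta$ by Grönwall's inequality. After a forward pass, the same bound follows for the new outputs and $\Delta$.

By induction, $c_L$ is Cauchy in the supremum norm, and its limit solves (9). The same comparison with $\delta=0$ proves uniqueness. Letting $L'\to\infty$ gives the stated rate. By D.2, all covariances of $(h,g)$ converge, which gives convergence of the finite-dimensional Gaussian laws.

The responses $\mathsf a,\mathsf b$ enter $\Psi$ only multiplied by $\nu$, so they drop out when $\alpha_L>\frac12$. Finally, the updates of Section 2.2 give

$$
\|W_O(t)-W_O(0)\|_F^2=\kappa^2\sum_{t_a,t_b<t}\Delta_a\Delta_bG_{ab}Y_{ab}.
$$

The formula for $W_\mu$ has $\Lambda_\mu^2E_{\mu,ab}H_{ab}$ in place of $G_{ab}Y_{ab}$. These kernels converge, and $\kappa/\lambda$ is constant. This proves Result 3. ∎

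### D.5 A Response That Survives

Take $\alpha_L>\frac12$, softmax attention, and one nonzero input with one token, so that $y=v$. Index variables by the times $0$ and $1$, and suppose $\Delta_0\ne0$. In an attention block, (8) reads

$$
y_1=u_{V,1}+\lambda(P_V)_{10}\big(r_{O,0}+\lambda P'_{00}y_0\big).
$$

Therefore $R_{10}/\lambda=(P_V)_{10}\to\eta_0\gamma_0\beta_0\Delta_0H_{10}$.

At time $0$ the limiting drifts vanish, so $h_0=h_{\rm in}$ and $g_0=w$. Then $h_1$ is $h_{\rm in}$ plus a multiple of the independent variable $w$. This gives $H_{10}>0$, and $Y_{10}=H_{10}$ because $\lambda(P_V)_{10}$ multiplies a source independent of $y_0$ and $P'_{00}=0$ in the limit.

The two terms $R_{10}/\lambda$ and $\kappa Y^\Delta_{10}/\lambda$ in $C$ thus have the same nonzero limit. They come from the updates of $W_V$ and $W_O$, respectively. Dropping $R$ would lose half of the drift contributed by attention, including at $\alpha_L=1$.
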